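# ON THE SMOOTHNESS OF THE SCALING AND THE RATE OF CONVERGENCE OF AFFINE-SCALING INTERIOR-POINT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected affine-scaling Newton method of Kanzow and Klug is studied with exact Jacobians and a general scaling that depends on the iterate and the gradient. We determine which local rates a smooth scaling can guarantee, from all nearby strictly feasible starting points, under the strong second order sufficiency condition without strict complementarity. If $r_{j+1}/r_j\to0$ and $r_{j+1}/r_j^2\to\infty$, then a $C^k$ scaling that guarantees errors $O(r_j)$ exists if and only if $\sum_j(1-1/k)^j\log(1/r_j)<\infty$. For $k\ge2$, the optimal order is therefore $k/(k-1)$, and quadratic convergence cannot be guaranteed. If the $k$th derivatives may grow like a nondecreasing sequence $c_k$, superlinear convergence can be guaranteed if and only if $(\log c_k)/k^2\to\infty$. A locally Lipschitz scaling can still guarantee Q-quadratic convergence. The scalings that attain these rates vanish entirely at degenerate solutions, which relaxes the usual sign condition at those points. The lower bounds hold with or without this relaxation.

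**Key Words.** Newton's method, affine scaling, degenerate solution, singular Jacobian, order of convergence, lower bound.

## 1 Introduction

This paper concerns the local behaviour of Newton-type methods for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal B:=\{x\in\mathbb R^n: l\le x\le u\}. \tag{P}$$

The bounds are finite with $l_i<u_i$, and $f$ has a locally Lipschitz Hessian on an open set containing $\mathcal B$. Affine-scaling methods, which in this form go back to Coleman and Li [1], apply Newton's method to

$$G(x):=\operatorname{diag}\big(d(x,\nabla f(x))\big)\nabla f(x)=0, \tag{1}$$

where the scaling $d$ is chosen so that (1) expresses the first order conditions.

Heinkenschloss, Ulbrich, and Ulbrich [9] and Kanzow and Klug [11] found scalings that give quadratic convergence without strict complementarity. The aim in [11] is a more regular scaling, and the one proposed there is Lipschitz continuous in $x$ near the solution of each fixed problem. As a function of the iterate and the gradient, however, it jumps whenever an estimate of the degenerate indices changes. The jumps are motivated by [11, Theorem 2.4]: if a Lipschitz scaling vanishes at a degenerate index, then every generalized Jacobian of $G$ at the solution is singular. Smooth reformulations of complementarity problems have the same defect [5, Section 9.1].

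Singularity does not by itself determine a rate. The theory of Newton's method at singular solutions [3, 8] and its extensions to complementarity problems [6, 12] prove linear convergence under regularity conditions on higher derivatives. Faster rates are then obtained by modifying the iteration [2, 12]. A scaling need not satisfy such regularity conditions, and non-analytic scalar equations are known to produce other rates [10]. We are not aware of an earlier lower bound that covers all scalings of a given smoothness.

Here we prove such bounds and show that they are attained. The table lists what the best scaling in each class guarantees in the projected Newton method with exact (generalized) Jacobians. A guarantee refers to all solutions satisfying the strong second order sufficiency condition and to all nearby strictly feasible starting points.

| Class of $d$ | Can be guaranteed | Cannot be guaranteed |
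|---|---|---|
| locally Lipschitz | Q-quadratic convergence | a uniform one-step quadratic estimate (already for $n=1$) |
| $C^1$ | R-quadratic convergence | the same estimate |
| $C^2$ | Q-order $2$ | R-quadratic convergence |
| $C^k$, $k\ge3$ | Q-order $k/(k-1)$ | any larger R-order |
| $C^\infty$ | Q-superlinear convergence | R-order larger than $1$ |
| Gevrey or analytic | — | R-superlinear convergence |

Behind the table are two necessary and sufficient conditions. Theorem 5.2 characterizes the rates between superlinear and quadratic that $C^k$ scalings can guarantee. Theorem 5.4 characterizes the growth of derivatives that is compatible with superlinear convergence.

The lower bounds come from one strongly convex quadratic in each dimension. Fast convergence from every point forces $G$ to bend sharply, and a bound on the $k$th derivative limits this bending. The estimate involved is in the spirit of Glaeser's inequality [7].

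The matching constructions use the square root identification of [4, 11], a switch near the boundary as in [9], and a residual similar to Ulbrich's affine-scaling function [13]. They vanish entirely at degenerate solutions. At all other points they satisfy the sign condition of [9, 11].

Section 2 describes the class of methods, and Section 3 proves the lower bounds. Section 4 introduces a family of scalings whose local behaviour is governed by a function of one variable. This function is chosen for the smooth classes in Section 5 and for the Lipschitz class in Section 6. Section 7 contains some final remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal B}$ the projection onto $\mathcal B$, $e_i$ the $i$th unit vector, and $\mathbf 1$ the vector of ones. The derivative of a scalar function is a row vector. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $C$ denotes a constant that may change from line to line.

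For errors $\epsilon_j\to0$, the *Q-order* is $\liminf\log\epsilon_{j+1}/\log\epsilon_j$ and the *R-order* is $\liminf|\log\epsilon_j|^{1/j}$. Both are infinite in the case of finite termination. Convergence is *Q-quadratic* if $\epsilon_{j+1}=O(\epsilon_j^2)$, and *R-quadratic* if $\epsilon_j=O(q^{2^j})$ for some $q\in(0,1)$. It is *Q-superlinear* if $\epsilon_{j+1}=o(\epsilon_j)$, and *R-superlinear* if $\epsilon_j^{1/j}\to0$.

## 2 Scalings and the Projected Newton Method

Fix the box $\mathcal B$, and put

$$\Omega:=\mathcal B\times\mathbb R^n,\qquad Z:=\{(x,g)\in\Omega: x=P_{\mathcal B}(x-g)\}.$$

A point $x^*$ is *stationary* if $(x^*,\nabla f(x^*))\in Z$. At a pair $(x,g)\in Z$, an index $i$ is *inactive* if $l_i<x_i<u_i$, *strongly active* if $g_i\ne0$, and *degenerate* otherwise. The pair, or the corresponding stationary point, is *degenerate* if it has a degenerate index.

A stationary point satisfies the *strong second order sufficiency condition* (SSOSC) if $v^T\nabla^2f(x^*)v>0$ for all $v\neq0$ that vanish on the strongly active indices. SSOSC implies the error bound

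$$\|x-x^*\|\le C\|x-P_{\mathcal B}(x-\nabla f(x))\|\quad\text{for all } x\in\mathcal B\text{ near }x^*, \tag{2}$$

see [11, (15)] and [5, Proposition 6.2.4].

**Definition 2.1** A *scaling* is a continuous map $d:\Omega\to\mathbb R^n_+$ such that, whenever $g_i\neq0$,

$$d_i(x,g)=0\iff (x_i=l_i,\ g_i>0)\ \text{ or }\ (x_i=u_i,\ g_i<0). \tag{3}$$

Condition (3) says precisely that the $i$th equation in (1) is equivalent to the $i$th first order condition. The sign condition [11, (6)] requires in addition that

$$d_i(x,g)>0\quad\text{if } l_i<x_i<u_i\text{ and }g_i=0. \tag{4}$$

Our lower bounds do not need (4). Our constructions satisfy (4) except at the degenerate pairs in $Z$, and they satisfy it everywhere if $n=1$.

We use the iteration of [11, Algorithm 4.3].

**Algorithm 2.2** (Projected Affine-Scaling Newton Method)

(S.0) Choose $x^0\in\operatorname{int}\mathcal B$ and $\sigma\in(0,1)$, and set $j:=0$.

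(S.1) If $G(x^j)=0$, stop; the sequence is then continued as a constant.

(S.2) Choose $M\in\partial_BG(x^j)$ and solve $Mp^j=-G(x^j)$.

(S.3) Put $\bar p^j:=P_{\mathcal B}(x^j+p^j)-x^j$ and $x^{j+1}:=x^j+\max\{\sigma,1-\|\bar p^j\|\}\,\bar p^j$.

(S.4) Increase $j$ by one and return to (S.1).

Here $\partial_BG(x)$ is the set of limits of Jacobians $G'(y)$ as $y\to x$, so that $M=G'(x^j)$ for a $C^1$ scaling. The explicit formula for $M$ in [11] retains only the diagonal of the term that comes from differentiating the scaling. For $n=1$ there is no difference, and our lower bounds include this case. Our constructions use the full Jacobian.

**Definition 2.3** A scaling *guarantees* a type of convergence if the following holds for every $f$ and every stationary point $x^*$ satisfying SSOSC. For all $x^0\in\operatorname{int}\mathcal B$ in some neighbourhood of $x^*$, all matrices in (S.2) are nonsingular, and every generated sequence converges to $x^*$ in the stated way.

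Smoothness of $d$ always refers to $\Omega$, with one-sided derivatives on the boundary. Given a nondecreasing sequence $c_k\ge1$, we write $d\in C\{c_k\}$ if $d\in C^\infty$ and, on each compact set, the derivatives of order $k$ are bounded by $C^{k+1}c_k$ for all $k$. The choice $c_k=(k!)^s$ gives the Gevrey classes, and $s=1$ gives the analytic functions.

## 3 Lower Bounds for Smooth Scalings

We begin with a scalar iteration. Let $0<\bar t\le1$, and let $\gamma\in C^1[0,\bar t]$ satisfy

$$\gamma(0)=\gamma'(0)=0,\qquad\gamma'(t)>0\quad(0<t\le\bar t). \tag{5}$$

Let $T:(0,\bar t]\to\mathbb R$ be continuous with

$$N(t):=t-\frac{\gamma(t)}{\gamma'(t)}\le T(t)<t. \tag{6}$$

Thus $T$ is Newton's method, possibly with shortened steps. Its worst-case errors are

$$\mu_0:=\bar t,\qquad \mu_{j+1}:=\sup\{T(t):0<t\le\mu_j\}.$$

The first lemma shows that a single sequence realizes these errors up to a shift of the index.

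**Lemma 3.1** *The numbers $\mu_j$ are positive and decrease strictly to zero. There is a sequence with $t_{j+1}=T(t_j)$ and $\mu_{j+1}\le t_j\le\mu_j$ for all $j$. Moreover,*

$$\gamma(\mu_{j+1}+h)\ge\frac{h}{\mu_j-\mu_{j+1}}\,\gamma(\mu_j)\qquad(0<h\le\mu_j-\mu_{j+1}). \tag{7}$$

**Proof.** The positive function $\gamma(t)/t$ tends to zero as $t\downarrow0$. Its derivative is therefore positive at points arbitrarily close to zero, and $N>0$ at these points. Hence each $\mu_{j+1}$ is positive. Since $T(t)<t$, the supremum is attained and $\mu_{j+1}<\mu_j$. By the intermediate value theorem, the image of $(0,\mu_j]$ contains $(0,\mu_{j+1}]$.

Fix $J$ and put $t_J:=\mu_J$. Going backwards, choose $t_j\in(0,\mu_j]$ with $T(t_j)=t_{j+1}$. If $t_j\le\mu_{j+1}$, then $t_{j+1}\le\mu_{j+2}$. Backward induction therefore gives $t_j>\mu_{j+1}$ for all $j\le J$. Letting $J\to\infty$ and taking a diagonal subsequence yields the required infinite sequence. It decreases, and $T$ has no positive fixed point. Thus $t_j\to0$, and so $\mu_j\to0$.

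For $\mu_{j+1}<t\le\mu_j$ we have $N(t)\le\mu_{j+1}$, that is, $(t-\mu_{j+1})\gamma'(t)\le\gamma(t)$. Hence $\gamma(t)/(t-\mu_{j+1})$ is nonincreasing on this interval, which gives (7). □

According to (7), $\gamma$ rises with a definite slope to the right of $\mu_{j+1}$. To the left, it lies between $0$ and $\gamma(\mu_{j+1})$. Smoothness then prevents $\gamma(\mu_{j+1})$ from being too small.

**Lemma 3.2** *Let $k\ge2$ and $\lambda:=k/(k-1)$. Suppose that $\gamma\in C^k[0,\bar t]$, that its derivatives up to order $k$ vanish at zero, and that $|\gamma^{(k)}|\le K$. Then*

$$\gamma(\mu_{j+1})\ge2^{-k-1}(2K)^{-1/(k-1)}\left(\frac{\gamma(\mu_j)}{\mu_j}\right)^{\lambda}. \tag{8}$$

**Proof.** Extended by zero to the negative axis, $\gamma$ is nonnegative, nondecreasing and $C^k$. Write $\mu:=\mu_{j+1}$. For $0<h\le\mu_j-\mu$, the $k$th difference satisfies

$$\left|\sum_{i=0}^k(-1)^i\binom ki\gamma(\mu+h-ih)\right|\le Kh^k.$$

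All function values with $i\ge1$ lie in $[0,\gamma(\mu)]$. Consequently,

$$\gamma(\mu+h)\le2^k\gamma(\mu)+Kh^k. \tag{9}$$

Put $\beta:=\gamma(\mu_j)/\mu_j$ and $h_0:=(\beta/(2K))^{1/(k-1)}$. Taylor's theorem gives $\gamma(t)\le Kt^k$, so $h_0\le\mu_j$. Choose $h:=\min\{h_0,\mu_j-\mu\}$.

If $h=h_0$, then (7) gives $\gamma(\mu+h)\ge\beta h_0$. Otherwise $\gamma(\mu+h)=\beta\mu_j\ge\beta h_0$. In both cases $Kh^k\le\beta h_0/2$. Now (9) yields $\gamma(\mu)\ge2^{-k-1}\beta h_0$, which is (8). □

**Theorem 3.3** *Assume (5) and (6), and let $\{t_j\}$ be the sequence from Lemma 3.1.*

*(a) If $\gamma\in C^k$ with $k\ge2$, then $\sum_j(1-1/k)^j\log(1/t_j)<\infty$.*

*(b) If $\gamma\in C^\infty$ and $\max|\gamma^{(k)}|\le\exp(Ck^2)$ for all $k$ in an infinite set $\mathcal K\subseteq\{2,3,\dots\}$, then there is a $q>0$ with $t_k\ge q^k$ for all $k\in\mathcal K$.*

**Proof.** Suppose first that one of the derivatives under consideration is nonzero at the origin, and let $m\ge2$ be the lowest such order. Then $N(t)/t\to1-1/m\ge1/2$. Hence $t_{j+1}\ge t_j/3$ for large $j$, and both statements follow.

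Otherwise Lemma 3.2 applies. Multiplying $\gamma$ by a constant, we may assume that $\gamma\le1$. We also take $K\ge1$. The numbers $U_j:=-\log\gamma(\mu_j)\ge0$ then satisfy

$$U_{j+1}\le\lambda\big(U_j-\log(1/\mu_j)\big)+b_k,\qquad b_k:=(k+1)\log2+\frac{\log(2K)}{k-1}. \tag{10}$$

(a) Rearranging (10), we get

$$\lambda^{-j}\log(1/\mu_j)\le\lambda^{-j}U_j-\lambda^{-j-1}U_{j+1}+\lambda^{-j-1}b_k.$$

The right-hand sides have partial sums that are bounded above. Since $t_j\ge\mu_{j+1}$, statement (a) follows.

(b) For $k\in\mathcal K$, take $K=\exp(Ck^2)$, so that $b_k=O(k)$. We drop the logarithmic term in (10) and use $\lambda^{k+1}\le8$ to obtain

$$U_{k+1}\le8\big(U_0+(k+1)b_k\big)=O(k^2).$$

Therefore $t_k^k\ge\mu_{k+1}^k\ge\gamma(\mu_{k+1})/K\ge\exp(-O(k^2))$. □

We now return to (P). After a translation we may assume that $l=0$. Consider

$$f(x):=\tfrac12x_1^2+\tfrac12\sum_{i=2}^n(x_i-x_1)^2. \tag{11}$$

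Its minimizer $x^*=0$ is degenerate and satisfies SSOSC.

**Theorem 3.4** *Let $d$ be a $C^1$ scaling and let $f$ be given by (11). Suppose that $G'(x)$ is nonsingular for all $x\in\operatorname{int}\mathcal B$ near $x^*$. Then there are strictly feasible starting points arbitrarily close to $x^*$ whose iterates converge to $x^*$ and have the following properties.*

*(a) If $d\in C^k$ with $k\ge2$, then*

$$\sum_j\Big(1-\frac1k\Big)^j\log\frac1{\|x^j-x^*\|}<\infty.$$

*(b) If $d\in C\{c_k\}$ and $\liminf(\log c_k)/k^2<\infty$, then the convergence is not R-superlinear. If $\log c_k=O(k^2)$, as for the Gevrey classes, then $\|x^j-x^*\|\ge q^j$ for some $q>0$ and all $j\ge1$.*

**Proof.** Since $\nabla f(t\mathbf 1)=te_1$, we have

$$G(t\mathbf 1)=\gamma(t)e_1,\qquad\gamma(t):=t\,d_1(t\mathbf 1,te_1).$$

By (3), $\gamma(t)>0$ and $d_1(0,te_1)=0$ for small $t>0$. Continuity gives $d_1(0,0)=0$, and thus $\gamma'(0)=0$.

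Differentiation gives $G'(t\mathbf 1)\mathbf 1=\gamma'(t)e_1$. Nonsingularity implies that $\gamma'(t)\ne0$ for small $t>0$, so (5) holds for every sufficiently small $\bar t$. The Newton step at $t\mathbf 1$ is $-(\gamma(t)/\gamma'(t))\mathbf 1$, and the projected point is $\max\{N(t),0\}\mathbf 1$. The next iterate is therefore $T(t)\mathbf 1$ with a continuous $T$ satisfying (6).

If $d\in C^k$, then $\gamma\in C^k$. If $d\in C\{c_k\}$, then $|\gamma^{(k)}|\le C^{k+1}c_k$, because $c_k$ is nondecreasing. Theorem 3.3 completes the proof. □

**Remark 3.5** The obstruction remains if the scaling matrix is tailored to the problem. On $[0,1]^3$, take

$$f(x)=\tfrac12x_1^2+\tfrac12(x_1+x_2-2x_3)^2+\tfrac12(x_2-x_3)^2.$$

Again $\nabla f(t\mathbf 1)=te_1$, and now $[\nabla f(0,t,0)]_1=t$. Hence every continuous matrix $D(x)=\operatorname{diag}(d_i(x))$ that satisfies (3) with $g=\nabla f(x)$ has $d_1(0)=0$. The preceding proof therefore applies whenever $D$ has the stated smoothness near this one solution.

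On this example, the scaling matrix of [11] is the identity near $0$. It thus violates [11, (6)] at the points $(0,t,0)$, contrary to a comment in Section 4 of that paper. The convergence proof in [11] does not use that comment.

**Remark 3.6** Let $\varphi\in C^k(\mathbb R^2)$, $k\ge2$, be an NCP-function, so that its zero set consists of the two nonnegative half-axes. Then $\nabla\varphi(0,0)=0$. If Newton's method for $\varphi(t,t)=0$ is defined for all small $t>0$, Theorem 3.3 applies with $\gamma(t)=|\varphi(t,t)|$ and $T=N$. Thus no such NCP-function gives Newton's method a worst-case R-order above $k/(k-1)$ on the scalar complementarity problem with the identity map.

## 4 A Family of Scalings

To attain the lower bounds, we construct scalings for which Algorithm 2.2 acts on a residual almost like a scalar Newton method.

Let $\eta(t):=0$ for $t\le0$, $\eta(t):=1$ for $t\ge1$, and

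$$\eta(t):=\frac{\exp(-1/t)}{\exp(-1/t)+\exp(-1/(1-t))}\qquad(0<t<1).$$

Put $\tilde\eta(t):=\eta(\sqrt{\max\{t,0\}})$. Both functions are nondecreasing and, by Cauchy's estimates, of Gevrey class. In particular, they belong to the class $\mathcal E$ of smooth functions whose derivatives of order $k$ are bounded on each compact set by $\exp(C(k+1)^2)$.

On $(0,1]$ we have $\eta(t)\asymp\exp(-1/t)$ and $\eta'(t)\le Ct^{-2}\exp(-1/t)$. The last expression increases on $(0,1/2]$. Comparing with the values at $\max\{\alpha,\beta\}$, we obtain

$$\beta^2\eta'(\alpha)\le C\max\{\eta(\alpha),\eta(\beta)\}\qquad(0\le\alpha,\beta\le1). \tag{12}$$

For $(x,g)\in\Omega$, put $\phi_i:=0$ if $g_i=0$, and otherwise

$$\phi_i:=\frac{a_i|g_i|}{a_i+|g_i|},\qquad a_i:=\begin{cases}x_i-l_i&\text{if }g_i>0,\\u_i-x_i&\text{if }g_i<0.\end{cases}$$

Our residual is the following smooth substitute for $\max_i\phi_i$:

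$$w(x,g):=\sum_{i:\,\phi_i>0}\phi_i\prod_{m=1}^n\eta\big(2-\phi_m/\phi_i\big). \tag{13}$$

We call a smooth function on $\Omega\setminus Z$ *moderate* if, on each bounded set, its derivatives of every order $k\ge0$ are bounded by

$$\exp\big(C(k+1)^2\big)(1+1/w)^{C(k+1)}.$$

We use the chain rule in the following form. A derivative of order $k\ge1$ of $F(h_1,\dots,h_m)$ is a sum of at most $(mk)^k$ terms. Each term is a derivative of $F$ of order at most $k$, multiplied by derivatives of the $h_i$ whose positive orders add up to $k$. It follows that sums and products of moderate functions are moderate, as are their compositions with $\eta$ and $\tilde\eta$. Once $w$ is known to be moderate, the same holds for its real powers.

**Lemma 4.1** *(a) The function $w$ is Lipschitz continuous and moderate, and $w(x,g)\asymp\|x-P_{\mathcal B}(x-g)\|$.*

*(b) Let $x^*$ be a stationary point satisfying SSOSC, and put $\rho(x):=w(x,\nabla f(x))$. For $x\in\mathcal B\setminus\{x^*\}$ near $x^*$,*

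$$\rho(x)\asymp\|x-x^*\|,\qquad\rho'(x)(x-x^*)=\rho(x)+O(\rho(x)^2). \tag{14}$$

**Proof.** (a) We have $\max_i\phi_i\le w\le n\max_i\phi_i$. Furthermore, $\phi_i$ lies between one half of $|x_i-[P_{\mathcal B}(x-g)]_i|$ and this number. This proves the equivalence.

As a function of $\phi\neq0$, the expression (13) is smooth and positively homogeneous of degree one. Its derivatives of order $k$ are bounded by $\exp(C(k+1)^2)\|\phi\|^{1-k}$. Locally it does not depend on components with $\phi_i<\frac12\max_m\phi_m$.

Every other component has the form $\varphi(a,b):=ab/(a+b)$, where $a,b\ge w/(2n)$ are locally affine functions of $(x,g)$. The derivatives of $\varphi$ of order $k$ are bounded by $C^kk!(a+b)^{1-k}$. Thus $w$ is moderate and has a bounded gradient outside $Z$. It is continuous and vanishes on $Z$, so it is Lipschitz continuous on the convex set $\Omega$.

(b) The first relation follows from (a) and (2). Put $z:=x-x^*$, and consider a component $\phi_i=\varphi(a,b)>0$. Here $(a,b)$ is either $(x_i-l_i,[\nabla f(x)]_i)$ or $(u_i-x_i,-[\nabla f(x)]_i)$. Since $x$ is close to $x^*$, the values at $x^*$ satisfy $a^*,b^*\ge0$ and $a^*b^*=0$.

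By Euler's identity, the derivative of this component in the direction $z$ is

$$\varphi_a(a-a^*)+\varphi_b(b-b^*)+O(\|z\|^2)=\phi_i-\varphi_aa^*-\varphi_bb^*+O(\|z\|^2).$$

If $a^*>0$, then $b=O(\|z\|)$ and $\varphi_a=b^2/(a+b)^2=O(\|z\|^2)$. The case $b^*>0$ is symmetric. The derivative is therefore $\phi_i+O(\|z\|^2)$. Euler's identity for (13) now gives (14). □

For $a\ge0$, $b\in\mathbb R$ and $w>0$, define

$$\begin{aligned}h(a,b,w)&:=1-\big(1-\eta(a/w^2)\big)\big(1-\tilde\eta(-b/w^4)\big),\\E(a,b,w)&:=h(a,b,w)\,\big[1+(a-1)\,\eta(b/\sqrt w-1)\big].\end{aligned}$$

Then $E\ge0$, and $E=0$ exactly when $a=0$ and $b\ge0$. On $\Omega\setminus Z$ we obtain the moderate functions

$$\hat d_i(x,g):=E(x_i-l_i,g_i,w)\,E(u_i-x_i,-g_i,w),\qquad w=w(x,g).$$

They do not extend continuously to all of $Z$, but they produce a good Newton direction.

**Lemma 4.2** *Let $x^*$ be a stationary point satisfying SSOSC, and put $\Psi(x):=\operatorname{diag}(\hat d(x,\nabla f(x)))\nabla f(x)$. For strictly feasible $x\ne x^*$ near $x^*$, the matrix $\Psi'(x)$ is nonsingular, and*

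$$\hat p:=-\Psi'(x)^{-1}\Psi(x)=-(x-x^*)+O(\rho(x)^2).$$

**Proof.** Write $z:=x-x^*$, $g:=\nabla f(x)$ and $\rho:=\rho(x)$. Let $H_i$ be the $i$th row of $\nabla^2f(x)$. We claim that there are numbers $\theta_i>0$ and $\kappa_i\in[0,1]$, with $\kappa_i=0$ for strongly active $i$, such that

$$\begin{aligned}\theta_i\Psi_i'(x)&=\kappa_iH_i+(1-\kappa_i)e_i^T+O(\rho),\\ \theta_i\Psi_i(x)&=\kappa_ig_i+(1-\kappa_i)z_i+O(\rho^2).\end{aligned} \tag{15}$$

If $i$ is inactive, then $g_i=O(\rho)$ and $\hat d_i=1$, so we take $\theta_i=\kappa_i=1$.

For the other indices we may assume by symmetry that $x_i^*=l_i$. The factor belonging to the upper bound then equals one. Put

$$a:=z_i>0,\qquad b:=g_i,\qquad\alpha:=a/\rho^2,\qquad A:=e_i^T-2(a/\rho)\rho'(x).$$

The derivative of $\alpha$ is $A/\rho^2$. If $\alpha<1$, then $A=e_i^T+O(\rho)$.

If $i$ is strongly active, then $\Psi_i=\eta(\alpha)ab$, and

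$$\frac{\Psi_i'}{\eta(\alpha)b}=e_i^T+\frac abH_i+vA,\qquad v:=\frac{\alpha\eta'(\alpha)}{\eta(\alpha)}\ge0.$$

Here $v=0$ unless $a<\rho^2$. Division by $1+v$ gives (15) with $\kappa_i=0$.

If $i$ is degenerate, then $b=O(\rho)$ and $\Psi_i=hb$. With $\beta:=\sqrt{\max\{-b,0\}}/\rho^2$, differentiation gives

$$\frac{\Psi_i'}h=H_i+v_1A+v_2\big(H_i-4(b/\rho)\rho'(x)\big),$$

where

$$v_1:=\frac{b\,\eta'(\alpha)(1-\eta(\beta))}{\rho^2h},\qquad v_2:=\frac{\beta\eta'(\beta)(1-\eta(\alpha))}{2h}\ge0.$$

Both coefficients vanish unless $\alpha<1$ and $\beta<1$. There are two cases.

- If $b\ge0$, then $v_2=0$ and $v_1\ge0$. Division by $1+v_1$ gives (15) with $\kappa_i=1/(1+v_1)$.
- If $b<0$, then $b=-\beta^2\rho^4$. Since $h\ge\max\{\eta(\alpha),\eta(\beta)\}$, inequality (12) gives $v_1=O(\rho^2)$. Division by $1+v_2$ gives (15) with $\kappa_i=1$.

This proves the claim. Put $\Theta:=\operatorname{diag}(\theta_i)$, $\Lambda:=\operatorname{diag}(\kappa_i)$ and $Q:=\Lambda\nabla^2f(x^*)+I-\Lambda$. By (15),

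$$\Theta\Psi'(x)=Q+O(\rho),\qquad\Theta\Psi(x)=Qz+O(\rho^2).$$

Suppose that $Qy=0$. Then $y_i=0$ when $\kappa_i=0$, and $y_i[\nabla^2f(x^*)y]_i\le0$ for all other $i$. SSOSC implies that $y=0$. The admissible matrices $\Lambda$ form a compact set, so $Q^{-1}$ is uniformly bounded. Both assertions follow. □

We call a function $\gamma:(0,\infty)\to(0,\infty)$ a *profile* if it is continuous and piecewise $C^1$, with breakpoints accumulating at most at zero, and if

$$\gamma(t)\le t\gamma'(t)\ \text{ for small }t,\qquad\gamma'(t)=O(t^m)\ \text{ as }t\downarrow0\text{ for every }m. \tag{16}$$

At a breakpoint, $\gamma'$ denotes either one-sided derivative. With a profile we associate

$$d:=d^\gamma+\nu d^0,\qquad d^\gamma:=\begin{cases}\dfrac{\gamma(w)}w\,\hat d&\text{on }\Omega\setminus Z,\\[4pt]0&\text{on }Z.\end{cases} \tag{17}$$

The second term preserves quadratic convergence at nondegenerate solutions. It is given by

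$$\begin{aligned}d_i^0&:=\big(x_i-l_i+\eta(-g_i)\big)\big(u_i-x_i+\eta(g_i)\big),\\ \pi&:=\prod_{i=1}^n\big(g_i^2+(x_i-l_i)^2(u_i-x_i)^2\big),\\ \nu&:=\eta(\pi)\,\eta(2-w/\pi),\end{aligned}$$

with $\nu:=0$ where $\pi=0$.

**Theorem 4.3** *For every profile, (17) is a locally Lipschitz scaling that satisfies (4) outside the degenerate pairs in $Z$, and $\nu d^0\in\mathcal E$.*

*Let $x^*$ be a stationary point satisfying SSOSC. For strictly feasible $x\ne x^*$ near $x^*$, all elements of $\partial_BG(x)$ are nonsingular, and the next iterate $x^+$ has the following properties.*

*(a) If $x^*$ is nondegenerate, then $\|x^+-x^*\|=O(\|x-x^*\|^2)$.*

*(b) If $x^*$ is degenerate, then $\|x^+-x^*\|=O(\|x-x^*\|)$ and, with $\rho=\rho(x)$,*

$$\rho(x^+)=\rho-\frac{\gamma(\rho)}{\gamma'(\rho)}\big(1+O(\rho)\big). \tag{18}$$

**Proof.** The second factor of $\nu$ is locally constant on $\{\pi>0\}$ unless $\pi\le w\le2\pi$. On bounded sets, its derivatives of order $k$ are therefore at most $\exp(C(k+1)^2)(1+1/\pi)^{C(k+1)}$. By Taylor's theorem for $\eta$ at zero, those of $\eta(\pi)$ are at most $\exp(C(k+m+1)^2)\pi^m$ for every $m$. Taking $m$ to be a large multiple of $k+1$ shows that $\nu$ is smooth across $\{\pi=0\}$ and belongs to $\mathcal E$. Hence $\nu d^0\in\mathcal E$.

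By (16) and moderateness, $d^\gamma$ and its local Lipschitz modulus are $O(w^m)$ on bounded sets, for every $m$. Thus $d$ is locally Lipschitz. Outside $Z$, the functions $d_i$, $\hat d_i$ and $d_i^0$ have the same zeros. On $Z$ we have $d=\nu d^0$, and $\nu>0$ exactly at the nondegenerate pairs. This proves (3) and the statement about (4).

Put $z:=x-x^*$.

(a) The contribution of $\nu d^0$ to $G$ has a locally Lipschitz Jacobian. At $x^*$, its $i$th row is a positive multiple of $e_i^T$ if $i$ is strongly active, and a positive multiple of the $i$th Hessian row otherwise. This matrix is nonsingular, as in Lemma 4.2.

The term $d^\gamma$ contributes $O(\|z\|^2)$ to $G$ and $O(\|z\|)$ to its Jacobians. The Newton step is therefore $-z+O(\|z\|^2)$. Projection does not increase the distance to $x^*$, and the damping in (S.3) changes the result by at most $\|\bar p\|^2=O(\|z\|^2)$.

(b) Along the graph of $\nabla f$, we have $\pi=O(\rho^2)$. Thus $\nu=0$ near $x^*$, and $G=(\gamma(\rho)/\rho)\Psi$. Put $\vartheta:=\rho\gamma'(\rho)/\gamma(\rho)-1\ge0$. Since $\Psi=-\Psi'\hat p$, the Newton matrix is

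$$M=\frac{\gamma(\rho)}\rho\,\Psi'(x)\Big(I-\frac\vartheta\rho\,\hat p\,\rho'(x)\Big).$$

By (14), $\rho'(x)\ne0$. At a breakpoint, $G$ therefore consists of two $C^1$ pieces meeting along a hypersurface, and the two one-sided values of $\gamma'$ give all elements of $\partial_BG(x)$.

Lemmas 4.1 and 4.2 give $\rho'(x)\hat p=-\rho+O(\rho^2)$. Hence $M$ is nonsingular, and the Newton step is $s\hat p$, where

$$s=\frac1{1+\vartheta(1+O(\rho))}\in(0,1],\qquad s\rho=\frac{\gamma(\rho)}{\gamma'(\rho)}\big(1+O(\rho)\big).$$

The constants here do not depend on $\vartheta$.

The point $y:=x-sz$ is feasible, and $x+s\hat p=y+O(s\rho^2)$. Projection preserves this estimate, and damping contributes at most $\|\bar p\|^2=O(s^2\rho^2)$. Thus $x^+=y+O(s\rho^2)$.

By (14), the function $\tau\mapsto\rho(x^*+\tau z)/\tau$ has derivative $O(\rho^2)$ on $(0,1]$. It follows that $\rho(y)=(1-s)\rho+O(s\rho^2)$. Lipschitz continuity of $\rho$ gives (18). □

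Statement (b) and (14) have a consequence that we use below without further mention. If a step decreases $\rho$ whenever $\rho$ is small, then iterates that start sufficiently near $x^*$ remain in the region where (18) holds.

## 5 Local Convergence Analysis

Throughout this section, $\{r_j\}$ is a positive sequence with

$$r_{j+1}/r_j\to0,\qquad r_{j+1}/r_j^2\to\infty. \tag{19}$$

Put $L_j:=\log(1/r_j)$. Then $L_j-L_{j-1}\to\infty$ and $L_j=O(2^j)$.

The proof of Lemma 3.2 suggests a profile that is almost affine between consecutive $r_j$ and has a rounded corner at each of them. The next lemma leaves the widths of these corners free.

**Lemma 5.1** *Assume (19). Let $V_j$ and $F_j:=V_j-V_{j-1}$ satisfy*

$$F_j\to\infty,\qquad F_j=O(3^j),\qquad(V_j-F_j)/L_j\to\infty. \tag{20}$$

*Then there is a profile, of class $\mathcal E$ on $(0,\infty)$, for which (17) has the following properties.*

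*(a) On each bounded set, at points with $r_j<w\le r_{j-1}$ and $j$ large, the derivatives of $d^\gamma$ of order at most $k$, where $k\ge1$, are bounded by*

$$\exp\big(Ck^2+CkL_j+kF_j-V_j\big). \tag{21}$$

*Here $C$ is independent of $j$ and $k$. In particular, $d\in C^k$ if $(V_j-kF_j)/L_j\to\infty$.*

*(b) The scaling guarantees $\|x^j-x^*\|=O(r_j)$. At a nondegenerate solution the convergence is Q-quadratic. At a degenerate solution, each sequence satisfies $\|x^j-x^*\|\asymp r_{j+j_1}$ for some integer $j_1\ge0$.*

**Proof.** Define

$$\varepsilon_j:=r_j\exp(-F_j),\qquad\tau_j:=\min\Big\{\sqrt{r_{j-1}},\frac{r_j}{4r_{j-1}}\Big\},\qquad q_j(t):=\frac1{(1+\tau_j)(t-r_j)}.$$

By (19), $\tau_j/r_{j-1}\to\infty$. Since $r_j$ decays faster than every geometric sequence, we also have $\sum_j\tau_j|F_j|<\infty$.

Fix a sufficiently large $j_0$. Put $I_j:=(r_j,r_{j-1}]$ for $j>j_0$, and $I_{j_0}:=(r_{j_0},\infty)$. We call $(r_j,r_j+\varepsilon_j)$ the $j$th *corner*. On $I_j$, let

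$$q(t):=\chi(t)q_j(t)+(1-\chi(t))q_{j+1}(t),\qquad\chi(t):=\eta\big((t-r_j)/\varepsilon_j\big).$$

These pieces form a smooth positive function. Set $\gamma(t):=\exp\int_1^tq$, so that $\gamma/\gamma'=1/q$.

On the $j$th corner we have $q_{j+1}\le q\le q_j$, and on the rest of $I_j$ we have $q=q_j$. For $t\in I_j$ and $j>j_0$, it follows that

$$\frac1{q(t)}\ge(1+\tau_j)(t-r_j),\qquad t-\frac1{q(t)}\ge\begin{cases}r_{j+1}/2&\text{on the corner},\\3r_j/4&\text{elsewhere}.\end{cases} \tag{22}$$

In particular, $\gamma(t)\le t\gamma'(t)$ for small $t$.

(a) Put $\ell(t):=\varepsilon_j+t-r_j$ on $I_j$. Then

$$|q^{(k)}(t)|\le\exp\big(C(k+1)^2\big)\ell(t)^{-k-1}.$$

Outside the corner this follows from $t-r_j\ge\ell(t)/2$. On the corner it follows by rescaling with $\varepsilon_j$, since $\eta(s)/s=\int_0^1\eta'(vs)\,dv$ belongs to $\mathcal E$. The chain rule for the exponential gives

$$|\gamma^{(k)}(t)|\le\exp(Ck^2)\,\gamma(t)\,\ell(t)^{-k}. \tag{23}$$

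The integral of $q$ over a corner is bounded independently of $j$, and $q(t)\le1/(t-r_j)$ on $I_j$. Hence

$$\gamma(t)\le C\gamma(r_j)\,\ell(t)/\varepsilon_j\qquad(t\in I_j). \tag{24}$$

Furthermore,

$$\log\frac{\gamma(r_{j-1})}{\gamma(r_j)}\ge\frac1{1+\tau_j}\log\frac{r_{j-1}-r_j}{\varepsilon_j}\ge(1-\tau_j)F_j.$$

Summation yields $\gamma(r_j)\le C\exp(-V_j)$. For $j>j_0$, we have $\varepsilon_j\le\ell\le1$ on $I_j$. By (23) and (24), the derivatives of $\gamma$ of order at most $k$ are therefore bounded on $I_j$ by

$$\exp(Ck^2)\,\gamma(r_j)\,\varepsilon_j^{-k}\le\exp\big(Ck^2+kL_j+kF_j-V_j\big).$$

For $k=1$, this bound and (20) complete the proof of (16). Since $w$ and $\hat d/w$ are moderate, the chain rule also gives (21).

If $(V_j-kF_j)/L_j\to\infty$, then (21) is $O(w^m)$ for every $m$. As $w\le C\operatorname{dist}(\cdot,Z)$, induction on the order shows that $d^\gamma\in C^k$, with all derivatives up to order $k$ vanishing on $Z$. Hence $d\in C^k$.

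(b) Let $x^*$ be nondegenerate. By Theorem 4.3(a), one step turns an error of at most $r_j$ into an error of at most $Cr_j^2$. For large $j$ this is at most $r_{j+1}$, which proves the assertions in this case.

Let $x^*$ be degenerate, and suppose that $\rho:=\rho(x)\in I_j$ with $j$ large. By (18) and (22),

$$\rho(x^+)\le\rho-(1-Cr_{j-1})(1+\tau_j)(\rho-r_j)\le r_j.$$

Induction gives $\|x^j-x^*\|=O(r_j)$.

For the two-sided estimate, we use $\rho(x^+)\ge\rho-1/q(\rho)-C\rho^2$. If $\rho$ is outside the corner, (19) and (22) give $r_j/2\le\rho(x^+)\le r_j$. This value lies in $I_{j+1}$ outside its corner, so the same situation recurs at all later steps.

If $\rho$ lies in the $j$th corner, we obtain $r_{j+1}/4\le\rho(x^+)\le r_j$. The only corner that meets this range is the $(j+1)$st. Thus the residuals either run through consecutive corners forever, or eventually run through consecutive intervals $[r_j/2,r_j]$. In both cases $\rho(x^j)\asymp r_{j+j_1}$ for some integer $j_1$. The upper bound already proved forces $j_1\ge0$. □

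We can now prove the main result.

**Theorem 5.2** *Let $\mathcal B$ be a box of any dimension, let $\{r_j\}$ satisfy (19), and let $k\ge1$ be an integer. A $C^k$ scaling that guarantees $\|x^j-x^*\|=O(r_j)$ exists if and only if*

$$\sum_{j\ge1}\Big(1-\frac1k\Big)^j\log\frac1{r_j}<\infty. \tag{25}$$

*A $C^\infty$ scaling with this guarantee exists if and only if $\log\log(1/r_j)=o(j)$. In both cases the scaling can be chosen to have all properties of Lemma 5.1(b).*

**Proof.** For $k=1$, condition (25) always holds. For $k\ge2$, its necessity follows from Theorem 3.4(a). Requiring (25) for every $k$ gives $\log L_j=o(j)$.

For sufficiency, we choose $V_j$ in Lemma 5.1. Only large $j$ matter. If $k=1$, take $V_j:=3^j$.

Let $2\le k<\infty$ and $\lambda:=k/(k-1)$. By (25), there is a nondecreasing sequence $1\le A_j\to\infty$ such that $B_j:=A_jL_j$ satisfies $\sum_j\lambda^{-j}B_j<\infty$. Put

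$$V_j:=\sum_{i\ge1}\lambda^{-i}B_{j+i}.$$

Then $V_j=O(\lambda^j)$. Since $B_j-B_{j-1}\to\infty$, we have $F_j\to\infty$. Finally,

$$V_j-kF_j=(k-1)(\lambda V_{j-1}-V_j)=(k-1)A_jL_j.$$

Lemma 5.1 gives the required $C^k$ scaling.

Suppose now that $\log L_j=o(j)$. Choose a nondecreasing concave function $\omega\ge0$ with $\omega(j)\ge\log L_j$ for large $j$ and $\omega(j)=o(j)$. The infimum of all nonnegative affine majorants with positive slope is such a function. Put $V_j:=j^2\exp\omega(j)$. The increments of $\omega$ tend to zero, so $F_j=o(V_j)$. Moreover, $F_j\to\infty$, $V_j=O(3^j)$ and $V_j/L_j\to\infty$. Lemma 5.1 therefore gives $d\in C^k$ for every $k$. □

**Corollary 5.3** *(a) For each $k\ge2$, some $C^k$ scaling guarantees Q-order at least $k/(k-1)$, and none guarantees a larger R-order.*

*(b) Some $C^1$ scaling guarantees R-quadratic convergence, but no $C^2$ scaling does.*

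*(c) No $C^\infty$ scaling guarantees an R-order larger than one.*

**Proof.** For the existence statements, apply Theorem 5.2 with $L_j=\lambda^j/(j+1)^2$, where $\lambda=k/(k-1)$, and with $L_j=2^j+j$, respectively. Both choices satisfy (19). For the other statements, Theorem 3.4(a) gives a sequence with $\log(1/\|x^j-x^*\|)=o(\lambda^j)$. If $d\in C^\infty$, the same sequence has this property for every $k$. □

Superlinear convergence is lost at a definite point between the smooth and the Gevrey scalings.

**Theorem 5.4** *Let $c_k\ge1$ be nondecreasing. For every box $\mathcal B$, the following statements are equivalent.*

*(a) Some scaling in $C\{c_k\}$ guarantees Q-superlinear convergence.*

*(b) Some scaling in $C\{c_k\}$ guarantees R-superlinear convergence.*

*(c) $(\log c_k)/k^2\to\infty$.*

**Proof.** Statement (a) implies (b), and (b) implies (c) by Theorem 3.4(b).

Assume (c). Put $\omega_0:=1$ and

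$$\omega_j:=\min\Big\{\omega_{j-1}+\frac1j,\ 1+\inf_{k\ge\sqrt j}\frac{\sqrt{\log c_k}}k\Big\}.$$

This sequence is nondecreasing and unbounded, and $k^2\omega_{k^2}=o(\log c_k)$.

Choose $L_j:=j\omega_j$, $r_j:=\exp(-L_j)$ and $V_j:=jL_j$. Then $L_j-L_{j-1}\to\infty$ and $L_{j+1}/L_j\to1$, so (19) holds. Also $L_j\le F_j\le3L_j$. Lemma 5.1 gives a $C^\infty$ scaling that guarantees Q-superlinear convergence.

For this scaling, (21) is at most $\exp(Ck^2+(Ck-j)L_j)$. For large $k$, the supremum over $j$ is bounded by

$$\exp\big(Ck^2+C^2k^2\omega_{k^2}\big)\le c_k.$$

The term $\nu d^0$ satisfies the bounds of the class $\mathcal E$, and so does $d^\gamma$ where $w$ is bounded away from zero. By (c), these bounds are also at most $c_k$ for large $k$. Hence $d\in C\{c_k\}$. □

## 6 Lipschitz Continuous Scalings

At a degenerate solution, every scaling (17) gives $G'(x^*)=0$. Nevertheless, a profile with sharp corners recovers the conclusion of [11, Theorem 5.2] for every generated sequence.

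The difficulty is that the constant in (18) depends on the unknown function $f$. We therefore provide infinitely many quadratically convergent tracks, with increasing tolerance for this error.

**Theorem 6.1** *For every box $\mathcal B$, there is a locally Lipschitz scaling that guarantees Q-quadratic convergence. The constant in the Q-quadratic estimate may depend on the generated sequence.*

**Proof.** For $i\ge1$, let *track $i$* consist of the integers

$$m(i,h):=2\big(2^{2i+h}+2^{i+h}+i\big),\qquad h=0,1,\dots$$

These integers are even, and together they have density zero. They are distinct, because the positions of the two leading binary ones determine $i$ and $h$.

For every integer $m\ge2$, define a successor $m^+$ and a target $\zeta_m$ as follows.

- If $m=m(i,h)$, put $m^+:=m(i,h+1)=2m-2i$ and $\zeta_m:=\frac12\,4^{-m^+}$.
- If $m$ is on no track, put $m^+:=m+2$ when $m+1=m(i,h)$ with $h\ge1$, and $m^+:=m+1$ otherwise. Put $\zeta_m:=(1-1/m)4^{-m^+}$.

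Starting off the tracks, the successors advance to the next number $m(i,0)$ and then follow track $i$. In all cases,

$$0<\zeta_m\le(1-1/m)4^{-m-1}. \tag{26}$$

Let $\gamma$ be continuous, positive and proportional to $t-\zeta_m$ on $J_m:=[4^{-m-1},4^{-m}]$. Continue it affinely to the right of $J_2$.

The ratio $\gamma(4^{-m-1})/\gamma(4^{-m})$ is always less than one. It is at most $1/(3m)$ if $m$ is on no track and $m^+=m+1$. These indices have density one, so $\gamma(4^{-m})$ decays faster than every geometric sequence. By (26), $1/t\le\gamma'(t)/\gamma(t)\le m4^{m+1}$ on $J_m$. Thus $\gamma$ is a profile.

By Theorem 4.3, only degenerate solutions remain to be considered. Each step uses an index $m$ with $\rho(x)\in J_m$, and (18) gives

$$|\rho(x^+)-\zeta_m|\le C4^{-2m}. \tag{27}$$

For large $m$, (26) and (27) imply $\rho(x^+)<4^{-m-1}$. The indices therefore increase strictly, and the iterates converge.

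Choose $i_0\ge1$ with $4^{2i_0-1}>C$. If $m$ lies on a track $i\ge i_0$, then (27) places $\rho(x^+)$ in the interior of $J_{m^+}$. The same holds for all sufficiently large $m$ that lie on no track. Take the neighbourhood so small that these conclusions apply and all indices exceed $m(i_0,0)$.

If the iteration ever uses an index off the tracks or on a track $i\ge i_0$, it follows the successors from then on and ends on a single track. Otherwise all its indices lie on tracks $i<i_0$. In both cases there is an $i_1$ such that all late indices lie on tracks $i\le i_1$. For these steps, (27) gives

$$\rho(x^+)\le(4^{2i_1}+C)4^{-2m}\le16(4^{2i_1}+C)\rho(x)^2.$$

The assertion follows from (14). □

The analysis in [11] gives one quadratic estimate for all points near the solution. Our last result shows that this stronger property is incompatible with continuity of the scaling, already in one dimension.

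**Proposition 6.2** *Let $\mathcal B=[0,1]$ and $f(x)=x^2/2$. Let $d$ be any scaling for which $G$ is locally Lipschitz on $(0,1)$. There are no $C,\varepsilon>0$ such that the step with $M=G'(x)$ is defined and satisfies $x^+\le Cx^{1+\varepsilon}$ at almost every sufficiently small $x>0$.*

**Proof.** Suppose that such constants exist. For almost every small $x$ we then have $x^+<x$, so $G'(x)>0$ and $x-G(x)/G'(x)\le x^+\le Cx^{1+\varepsilon}$. Consequently,

$$\frac{d}{dx}\log\frac{G(x)}x\le\frac1{x-Cx^{1+\varepsilon}}-\frac1x\le2Cx^{\varepsilon-1}.$$

The right-hand side is integrable at zero. Hence $d_1(x,x)=G(x)/x$ stays bounded away from zero as $x\downarrow0$. But (3) and continuity give $d_1(0,0)=0$, a contradiction. □

## 7 Final Remarks

The singularity observed in [11] limits the rate of the projected Newton method by an amount that depends on the smoothness of the scaling. Within the range (19), condition (25) describes this limit exactly. For Gevrey scalings, which include those assembled from polynomials and the standard exponential cutoff functions, the worst-case rate is at best linear.

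The lower bounds concern the worst starting point in each neighbourhood and make no assertion about almost every starting point. They do not cover extrapolated steps, or Newton matrices chosen independently of the derivative of the scaling. The constructions serve to prove sharpness, and their very small values make them unsuitable for direct floating-point evaluation.

Two questions remain open. We do not know whether a $C^1$ scaling can guarantee Q-quadratic convergence in every dimension. We also do not know whether the rates of Theorem 5.2 remain attainable for $n\ge2$ if (4) is imposed at degenerate solutions, or if $d_i$ may depend only on $x_i$ and $g_i$. The lower bounds apply to both restricted classes.
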